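\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\I{{\mathcal I}}
\def\J{{\mathcal J}}
\def\Q{{\mathcal Q}}
\def\G{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\bH{{\mathbb H}}
\def\m{{\mathbb M}}
\def\op{{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rank}{rank}
\numberwithin{equation}{section}

\begin{document}
\title{Exact convex envelopes for constrained and weighted\\ fixed rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex envelope of a rank constraint plus a Frobenius misfit is given by an explicit formula of Andersson, Carlsson and Olsson. Once linear constraints or weights are added, the formula is a priori only a lower bound. It is shown to remain exact at a matrix $A$ under any $d<2\lfloor\mu(A)\rfloor$ real linear constraints, where $\mu$ is an explicit function of the singular values. For rank $K$ and size $N\times N$, with $K/N$ small, it remains exact at most matrices under as many as a constant times $KN/\log^2N$ constraints, provided that these are spread over the rows and columns. The first bound is optimal up to a factor two, and the second up to the logarithmic factor.
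\end{abstract}

\section{Introduction}
We work in the space $\m_{m,n}$ of complex $m\times n$ matrices, with the real inner product $\langle A,B\rangle=\mathrm{Re}\tr(AB^*)$ and the Frobenius norm $\|\cdot\|$. Put $N=\min(m,n)$, fix $1\le K<N$, and let $\mathcal R_K(A)$ be $0$ if $\Rank A\le K$ and $\infty$ otherwise. By the Eckart--Young--Schmidt theorem, the minimizers of
\[
\I(A)=\mathcal R_K(A)+\|A-F\|^2
\]
are the truncated singular value decompositions of $F$. Applications often lead instead to
\begin{equation}\label{J}
\J(A)=\mathcal R_K(A)+\|A-F\|^2+h(\cL A),
\end{equation}
where $\cL:\m_{m,n}\to\R^d$ is real linear and $h:\R^d\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. This covers linear equations and inequalities, prescribed entries, and extra weight on selected entries.

Andersson, Carlsson and Olsson \cite[Theorem 1]{ACO}, building on \cite{LO}, computed the convex envelope $\I^{**}$. Their formula can be written as follows. If $A$ has singular values $\alpha_1\ge\dots\ge\alpha_N$ and rank above $K$, there is a unique $\omega>0$ such that
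\begin{equation}\label{pi}
\pi_j=\min(\alpha_j/\omega,1)\quad\text{satisfies}\quad \sum_j\pi_j=K.
\end{equation}
Put $\Q(A)=\omega^2\sum_j\pi_j(1-\pi_j)$, and put $\Q(A)=0$ if $\Rank A\le K$. Then $\I^{**}(A)=\Q(A)+\|A-F\|^2$. The formula is intended for problems such as \eqref{J}, with the last term added after the convexification. We ask when this gives the envelope of the whole functional, that is, when
\begin{equation}\label{main}
\J^{**}(A)=\Q(A)+\|A-F\|^2+h(\cL A).
\end{equation}
Given $\cL$, we say that \eqref{main} is \emph{exact at $A$} if it holds for all $F$ and $h$.

The envelope $\I^{**}$ was also found in \cite{GRG}, and it is a matrix version of the $k$-support norm \cite{AFS}. It has since been extended to other functions of the singular values \cite{GG,KTR,BCP} and to weights of product form \cite{Ca}. These extensions rest on unitary invariance, which $\cL$ destroys. Without such invariance there are lifted relaxations \cite{CP}, but they do not identify the envelope. The closest results on exactness are those of Li and Xie \cite{LX1,LX2}, who count dimensions of faces in the tradition of \cite{Pa,Ta}. That method gives exactness for one arbitrary constraint in the real case, and for two in the complex case. For larger $d$ it yields matrices of rank $K+O(\sqrt d)$ rather than $K$.

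With three constraints, \eqref{main} can indeed fail at some matrices. We show that it nevertheless survives far more constraints at most matrices. Define
\[
\mu(A)=\sum_j\min(\pi_j,1-\pi_j),
\]
and $\mu(A)=0$ if $\Rank A\le K$. For example, $\mu(A)=K$ whenever $\sum_j\alpha_j\ge2K\alpha_1$. Theorem \ref{t1} states that, for every $\cL$, the formula \eqref{main} is exact at $A$ if
\[
d\le\max\bigl(2,\;2\lfloor\mu(A)\rfloor-1\bigr),
\]
and that it can fail for $d=4\mu(A)-1$. The case $d=0$ is the theorem of \cite{ACO}.

Our second result, Theorem \ref{t2}, replaces the number of constraints by a measure of their number per row and column. It allows $d$ to be of order $KN/\log^2N$, whereas the set of all $N\times N$ matrices of rank $K$ has real dimension less than $4KN$. In particular it determines the envelope, at most matrices, for a large class of weighted Frobenius norms that are not of product form. Consequences for global minimizers are given in Section \ref{secglobal}.

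\section{The convex envelope and orthogonal projections}
Let $\bH_M$ be the real space of Hermitian $M\times M$ matrices. Projections are always orthogonal, and $\Pi^\perp=I-\Pi$. Let $\G\subset\bH_M$ be a subspace and let $P\in\bH_M$ have integer trace $k$. We say that $P$ \emph{splits over} $\G$ if it is a convex combination of rank $k$ projections $\Pi$ with $\Pi-P\perp\G$.

Write $\cL X=(\langle C_i,X\rangle)_{i=1}^d$. Let $A=\sum_j\alpha_ju_jv_j^*$ be a singular value decomposition of a matrix of rank above $K$, and set
\[
W=\{j:0<\pi_j<1\},\qquad P_A=\diag(\pi_j)_{j\in W}.
\]
The trace $k$ of $P_A$ is an integer by \eqref{pi}. Let $U_W,V_W$ have the columns $u_j,v_j$ with $j\in W$, and let $\G_A$ be spanned by the Hermitian parts of the matrices $U_W^*C_iV_W$.

\begin{proposition}\label{p1}
The inequality $\ge$ in \eqref{main} always holds. If $\Rank A\le K$, or if $P_A$ splits over $\G_A$, then \eqref{main} is exact at $A$.
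\end{proposition}
\begin{proof}
If $\Rank A\le K$, it suffices to note that $\|X-F\|^2+h(\cL X)$ is a closed convex minorant of $\J$ which agrees with $\J$ at $A$. Otherwise put
\[
X(H)=\sum_{j:\,\pi_j=1}\alpha_ju_jv_j^*+\omega U_WHV_W^*,\qquad H\in\bH_{|W|}.
\]
Then $A=X(P_A)$. The squared distance from $X(I)$ to the matrices of rank at most $K$ is $\omega^2(|W|-k)$. Hence the affine function
\begin{equation}\label{ell}
\ell(X)=\|X-F\|^2-\|X-X(I)\|^2+\omega^2(|W|-k)
\end{equation}
lies below $\I$, and so $\J^{**}\ge\ell+h\circ\cL$. Moreover
\[
\ell(A)-\|A-F\|^2=\omega^2\sum_{j\in W}\bigl((1-\pi_j)-(1-\pi_j)^2\bigr)=\Q(A),
\]
which proves the inequality.

If $\Pi$ is a projection of rank $k$, then $X(\Pi)$ has rank $K$ and $\I(X(\Pi))=\ell(X(\Pi))$. If also $\Pi-P_A\perp\G_A$, then $\cL X(\Pi)=\cL A$. A splitting $P_A=\sum_l\lambda_l\Pi_l$ therefore gives $A=\sum_l\lambda_lX(\Pi_l)$ and
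\begin{equation}\label{mean}
\J^{**}(A)\le\sum_l\lambda_l\J(X(\Pi_l))=\ell(A)+h(\cL A).
\end{equation}
\end{proof}

For $d=0$, writing $A$ as a mean of the matrices $X(\Pi)$ is the unbiased low rank approximation of \cite{Be,BCH}. Our task is to do so with every term satisfying the constraints.

\begin{lemma}\label{sep}
Suppose that for every $G_0\in\bH_M$ there is a rank $k$ projection $\Pi$ with $\Pi-P\perp\G+\R G_0$. Then $P$ splits over $\G$.
\end{lemma}
\begin{proof}
The rank $k$ projections in $P+\G^\perp$ form a nonempty compact set. By assumption, no linear functional strictly separates $P$ from its convex hull.
\end{proof}

We must thus replace $P$ by a projection without changing the values of some linear functionals. In algebras without minimal projections this is done by Lyapunov theorems \cite{AA,AW}. For matrices it can be impossible, since joint $k$-numerical ranges need not be convex \cite{CLP}. The next two sections give conditions under which it is possible.

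\section{Arbitrary constraints}
We count the directions of descent at a critical point. The idea that a Hessian of large index makes a system of equations solvable is familiar from geometric control theory, see \cite[Chapter 20]{AS}.

\begin{proposition}\label{p2}
Let $P\in\bH_M$ satisfy $0\le P\le I$ and have integer trace $k$. Put $\mu=\tr\min(P,I-P)$. If $G_1,\dots,G_r\in\bH_M$ and $r\le2\lfloor\mu\rfloor$, there is a rank $k$ projection $\Pi$ with $\langle G_i,\Pi-P\rangle=0$ for all $i$.
\end{proposition}
\begin{proof}
Among the rank $k$ projections, choose $\Pi$ to minimize the Euclidean length of $y=(\langle G_i,\Pi-P\rangle)_{i=1}^r$. Suppose that $y\ne0$. Then $G=\sum_iy_iG_i$ satisfies $\langle G,\Pi-P\rangle=|y|^2>0$.

For $B=\Pi^\perp B\Pi$ we have
\[
e^{t(B-B^*)}\Pi e^{-t(B-B^*)}=\Pi+t(B+B^*)+t^2(BB^*-B^*B)+O(t^3).
\]
Put $TB=(\langle G_i,B+B^*\rangle)_{i=1}^r$. The first order condition at the minimum is $\langle G,B+B^*\rangle=0$ for all such $B$. Thus $G$ commutes with $\Pi$. Also, the range of $T$ is orthogonal to $y$, so $T$ has rank at most $r-1$. The second order condition gives
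\begin{equation}\label{second}
\langle G,BB^*-B^*B\rangle\ge0\quad\text{whenever }TB=0.
\end{equation}

Let $E_s$ be the spectral projection of $G$ for $(s,\infty)$, and let $g$ be the least eigenvalue of $G$. Since $G=gI+\int_g^\infty E_s\,ds$ and $\tr(\Pi-P)=0$, some $E=E_s$ satisfies $\gamma:=\tr E(\Pi-P)>0$. It commutes with $\Pi$, so
\[
a=\tr E\Pi=\tr EP+\gamma,\qquad b=\tr E^\perp\Pi^\perp=\tr E^\perp(I-P)+\gamma
\]
are positive integers. Both $P$ and $I-P$ dominate $\min(P,I-P)$, whence $a+b>\mu$. It follows that $ab\ge a+b-1\ge\lfloor\mu\rfloor$.

The matrices $B$ with $B=E^\perp\Pi^\perp BE\Pi$ form a space of real dimension $2ab\ge r$. One of them therefore satisfies $B\ne0$ and $TB=0$. As $G\le s$ on the range of $E^\perp$ and $G>s$ on the range of $E$,
\[
\langle G,BB^*\rangle\le s\|B\|^2<\langle G,B^*B\rangle.
\]
This contradicts \eqref{second}.
\end{proof}

\begin{theorem}\label{t1}
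For every real linear $\cL:\m_{m,n}\to\R^d$, the formula \eqref{main} is exact at every $A$ with
\[
d\le\max\bigl(2,\;2\lfloor\mu(A)\rfloor-1\bigr).
\]
On the other hand, for each integer $1\le r\le\min(K,N-K)$ there are $A$, $\cL$ and $h$, with $\mu(A)=r$ and $d=4r-1$, such that \eqref{main} fails for every $F$.
\end{theorem}
\begin{proof}
By Proposition \ref{p1} we may assume that $\Rank A>K$, and must split $P_A$ over $\G_A$. If $d+1\le2\lfloor\mu(A)\rfloor$, this is done by Proposition \ref{p2} and Lemma \ref{sep}.

If $d\le2$, we use the classical dimension count \cite{Pa}. Let $H$ be an extreme point of the compact convex set
\[
\{H:0\le H\le I,\ \tr H=k,\ H-P_A\perp\G_A\},
\]
and suppose that $H$ has $s$ eigenvalues in $(0,1)$. No nonzero Hermitian perturbation on the corresponding spectral subspace can preserve the $d+1$ linear conditions. Thus $s^2\le3$. Since $k$ is an integer, $s\ne1$. So all extreme points are projections, and $P_A$ splits.

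For the last statement, let $A$ be diagonal, with $K-r$ entries equal to $2$, followed by $2r$ entries equal to $1/2$, and then zeros. Then $\omega=1$, $P_A=\frac12I_{2r}$ and $\mu(A)=r$. Fix $i\in W$, and let $h\circ\cL$ be the indicator function of the $4r-1$ real equations
\[
\mathrm{Re}\,X_{ii}=1/2,\qquad X_{ij}=0\quad(j\in W,\ j\ne i).
\]
They hold for $A$. They hold for no $X(\Pi)$, since a projection cannot have the eigenvalue $1/2$. By \eqref{ell}, the function $\I-\ell$ is nonnegative, coercive and lower semicontinuous. It vanishes only at the best rank $K$ approximations of $X(I)$, and these are the matrices $X(\Pi)$. Hence $\J\ge\ell+\epsilon$ for some $\epsilon>0$, and $\J^{**}(A)>\ell(A)$.
\end{proof}

\section{Spread constraints}
In the preceding example all constraints act on a single row. We now show that many more are allowed when such concentration is excluded. In this section $m=n=N$. Let $C_1,\dots,C_d$ be an orthonormal basis of the real space $(\ker\cL)^\perp$, and put
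\[
\Delta(\cL)=\max\Bigl(1,\ \Bigl\|\sum_iC_iC_i^*\Bigr\|_\op,\ \Bigl\|\sum_iC_i^*C_i\Bigr\|_\op\Bigr).
\]
This does not depend on the basis. If $\cL$ reads off a set of entries with at most $s\ge1$ members in each row and column, then $\Delta(\cL)\le2s$. Barvinok and Rudelson \cite{BR} used the corresponding invariant of symmetric matrices, together with Fourier analysis, to solve systems of quadratic equations in one vector. Our method is variational.

We first collect some probabilistic tools. A standard Gaussian matrix has independent circular complex Gaussian entries of variance one. We write $C(y)=\sum_iy_iC_i$ for $y\in\R^d$, and likewise for other families. The sign $\lesssim$ hides a constant factor. With $q=4\log N$, we write $X\lesssim_qa$ for $(\E|X|^q)^{1/q}\lesssim a$. By Markov's inequality, this implies that $|X|\lesssim a$ outside an event of probability $N^{-4}$. The following facts are standard.

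\begin{itemize}
\item[(F1)] Let $Z=\sum_ig_iA_i$, where the $g_i$ are independent real standard Gaussians or random signs, and the $A_i$ have at most $2N^2$ rows and columns. For $s\ge q$, the noncommutative Khintchine inequality \cite{LP} gives
\[
(\E\|Z\|_\op^s)^{1/s}\lesssim\sqrt s\,\max(\|\E ZZ^*\|_\op,\|\E Z^*Z\|_\op)^{1/2}.
\]
\item[(F2)] Let $\Gamma$ be standard Gaussian of size $M\times k$, with $k\le M$. Its singular values lie within $O(\sqrt k+t)$ of $\sqrt M$ with probability at least $1-2e^{-t^2}$. See \cite[Theorem 4.6.1]{Ve}, whose proof also covers complex entries. By unitary invariance, the projection $\Pi$ onto its range satisfies $\E[\Gamma\Gamma^*\mid\Pi]=M\Pi$.
\item[(F3)] Let $R$ be Haar unitary and $\Gamma$ standard Gaussian, both $M\times M$. Every real seminorm $f$ satisfies $(\E f(R)^q)^{1/q}\lesssim M^{-1/2}(\E f(\Gamma)^q)^{1/q}$. This is Jensen's inequality applied to the polar decomposition of $\Gamma$, as in \cite{MP}.
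\item[(F4)] Let $b$ be real bilinear with values in a normed space, and let $\Gamma,\Gamma'$ be independent standard Gaussian matrices. If $\E b(\Gamma,\Gamma)=0$, then $\E\|b(\Gamma,\Gamma)\|\le2\E\|b(\Gamma,\Gamma')\|$. To see this, subtract $b(\Gamma',\Gamma')$, use Jensen's inequality, and substitute $(\Gamma\pm\Gamma')/\sqrt2$.
\item[(F5)] If a real random vector satisfies $\E\xi\xi^T\le vI$, then $Z=\sum_i\xi_iA_i$ satisfies $\E ZZ^*\le v\sum_iA_iA_i^*$ and $\E Z^*Z\le v\sum_iA_i^*A_i$.
\end{itemize}

The next lemma uses Rudelson's symmetrization argument \cite{Ru}. All its dimensions and index ranges are assumed to be at most $2N^2$.

\begin{lemma}\label{gauss}
Let $\Delta\ge1$ and $L=\Delta\log^2N$. Suppose that $\|A(y)\|\le|y|$ for all $y\in\R^d$, and that $\|\sum_iA_iA_i^*\|_\op\le\Delta$. Let $\Gamma,\Gamma'$ be independent standard Gaussian matrices. Let $D$ be real diagonal, with $\|D\|_\op\le1$ and $\|D\|^2=w$. Then
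\begin{align}
\sup_{|y|=1}\bigl|\|A(y)\Gamma D\|^2-w\|A(y)\|^2\bigr|&\lesssim_q\sqrt{wL}+L,\label{ga}\\
\Bigl\|\sum_iA_i\Gamma D^2\Gamma^*A_i^*\Bigr\|_\op&\lesssim_qw\Delta+L.\label{gb}
\end{align}
If the matrices $T_i$ are Hermitian and $\|\sum_iT_i^2\|_\op\lesssim\Delta$, then also
\begin{equation}\label{gc}
\Bigl\|\sum_i\langle A_i\Gamma D,\Gamma'\rangle T_i\Bigr\|_\op\lesssim_q\sqrt{(w+L)L}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma_j$ be the columns of $\Gamma$, and put $Z_j=[A_1\gamma_j,\dots,A_d\gamma_j]$. Then $\E Z_jZ_j^*\le\Delta I$ and $\E Z_j^*Z_j\le2I$. Since $(2N^2)^{1/q}\lesssim1$, (F1) gives $\max_j\|Z_j\|_\op^2\lesssim_q\Delta\log N$.

Take either $Q_j=D_{jj}^2Z_j^*Z_j$ for all $j$, or $Q_j=D_{jj}^2Z_jZ_j^*$ for all $j$. Let $x$ be the $L^q$ norm of $\|\sum_j(Q_j-\E Q_j)\|_\op$, and let $v=\|\sum_j\E Q_j\|_\op$. Symmetrize with random signs and apply (F1). Using $\sum_jQ_j^2\le(\max_j\|Q_j\|_\op)\sum_jQ_j$ and the Cauchy--Schwarz inequality, we get $x\lesssim\sqrt{L(x+v)}$. Hence $x\lesssim\sqrt{Lv}+L$. The first choice has $v\le2w$ and gives \eqref{ga}. The second has $v\le w\Delta$ and gives \eqref{gb}.

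Given $\Gamma$, the coefficients in \eqref{gc} form a Gaussian vector with covariance at most $\sup_{|y|=1}\|A(y)\Gamma D\|^2I$. Now apply (F5), (F1) and \eqref{ga}.
\end{proof}

We now prove a counterpart of Proposition \ref{p2}. There are too many constraints for a dimension count. Instead, a penalty keeps the minimizer close to a generic projection, and a direction of descent is then drawn at random.

\begin{proposition}\label{p3}
There is an absolute constant $c_0>0$ with the following property. Let $\G\subset\bH_M$ have an orthonormal basis with $\|\sum_iG_i^2\|_\op\le\Delta$, where $\Delta\ge1$. Let $k\ge1$ be an integer and put $\theta=k/M$. Suppose that $P\in\bH_M$ has trace $k$ and that
\[
\Delta\log^2M\le c_0k,\qquad\theta\le c_0,\qquad\|P-\theta I\|_\op\le c_0\theta.
\]
Then $P$ splits over $\G$.
\end{proposition}
\begin{proof}
Adjoin $I$ and an arbitrary $G_0$ to $\G$, and pass to the traceless elements of the enlarged space. This increases $\Delta$ by at most $2$. By Lemma \ref{sep}, after decreasing $c_0$, it thus suffices to find one rank $k$ projection in $P+\G^\perp$ when $\G\neq0$ consists of traceless matrices.

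Let $p$ be the orthogonal projection of $\bH_M$ onto $\G$. We use Lemma \ref{gauss} with $N=M$, and write $o(1)$ for quantities that tend to zero with $c_0$, uniformly in the data. On $M\times k$ matrices define the norm
\[
\nu(B)=\max\Bigl(\|B\|_\op,\ \theta^{-1/2}\sup_{|y|=1}\|G(y)B\|,\ (\theta\Delta)^{-1/2}\Bigl\|\sum_iG_iBB^*G_i\Bigr\|_\op^{1/2}\Bigr).
\]
It satisfies $\nu(BZ)\le\nu(B)\|Z\|_\op$ and $\nu(B)\le\theta^{-1/2}\|B\|_\op$. Let $\Xi=\Gamma/\sqrt M$, with $\Gamma$ standard Gaussian of size $M\times k$. By (F2), \eqref{ga} and \eqref{gb}, we have $\E\nu(\Xi)\lesssim1$.

\medskip\noindent\emph{Step 1: a starting point.} We find $Y_0$ such that $Y_0^*Y_0=I_k$ and, with $\Pi_0=Y_0Y_0^*$,
\begin{equation}\label{start}
\nu(Y_0)\lesssim1,\qquad\|\Pi_0^\perp G(y)Y_0\|\ge\tfrac14\sqrt\theta\,|y|\ \text{ for all }y,\qquad\|p\Pi_0\|_\op=o(1)\theta.
\end{equation}
Take $Y_0=\Xi(\Xi^*\Xi)^{-1/2}$. By (F2) and \eqref{ga}, with probability $1-o(1)$ the singular values of $\Xi$ lie in $[1/2,2]$ and $\|G(y)\Xi\|\ge\frac34\sqrt\theta|y|$ for all $y$.

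Let $\Xi'$ be an independent copy of $\Xi$. Given $\Xi'$, the family $\Xi'^*G_i/(\sqrt\theta\,\nu(\Xi'))$ satisfies the assumptions of Lemma \ref{gauss}, with $\Delta/\theta$ in place of $\Delta$. The $G_i$ are traceless, so (F4) and \eqref{ga} give
\[
\E\sup_{|y|=1}\|\Xi^*G(y)\Xi\|\le2\E\sup_{|y|=1}\|\Xi'^*G(y)\Xi\|\lesssim\sqrt\theta\sqrt{\theta+L/k}=o(1)\sqrt\theta.
\]
Similarly, (F2), Jensen's inequality, (F4) and \eqref{gc} give
\[
\E\|p\Pi_0\|_\op\le\E\|p(\Xi\Xi^*)\|_\op\lesssim\sqrt{kL}/M=o(1)\theta.
\]
By Markov's inequality, there is therefore an outcome for which the first and third parts of \eqref{start} hold, together with
\[
\|G(y)Y_0\|\ge\tfrac38\sqrt\theta|y|,\qquad\|Y_0^*G(y)Y_0\|\le\tfrac18\sqrt\theta|y|.
\]
These two bounds imply the second part.

\medskip\noindent\emph{Step 2: a penalized problem.} On $\G$ consider the quotient norm and its dual,
\begin{align*}
\phi_0(x)&=\min\{\|H\|_\op/\theta:H\in\bH_M,\ \tr H=0,\ pH=x\},\\
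\phi_0^*(G)&=\max\{\langle G,H\rangle:H\in\bH_M,\ \tr H=0,\ \|H\|_\op\le\theta\}.
\end{align*}
Choose a norm $\phi$ which is smooth away from $0$ and satisfies $\phi_0\le\phi\le2\phi_0$. (A multiple of the $\ell^{2s}$ norm of finitely many almost norming functionals will do, for a large integer $s$.)

We shall fix small absolute constants in the order $\sigma$, $\lambda$, $c_0$. Put
\[
\Psi(Y)=\E\,\nu(Y-Y_0+\sigma\Xi).
\]
This function is smooth and convex, and it satisfies $|\Psi'(Y)[B]|\le\nu(B)$, $\Psi(Y)\ge\nu(Y-Y_0)$ and $\Psi(Y_0)\lesssim\sigma$. Furthermore,
\[
\E\Psi(Y+t\Xi')=\E\,\nu\bigl(Y-Y_0+\sqrt{\sigma^2+t^2}\,\Xi\bigr)\le\Psi(Y)+\frac{t^2}{2\sigma}\E\nu(\Xi).
\]
Letting $t\to0$, we obtain
\begin{equation}\label{lap}
\E\,\Psi''(Y)[\Xi,\Xi]\lesssim1/\sigma.
\end{equation}

Let $Y$ minimize $\phi(p(YY^*-P))+\lambda\Psi(Y)$ subject to $Y^*Y=I_k$. Put $\Pi=YY^*$ and $x=p(\Pi-P)$. We claim that $x=0$, which will complete the proof.

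The choice $H=p\Pi_0+\theta I-P$ shows that $\phi(p(\Pi_0-P))=o(1)$. Comparison with $Y_0$ now gives $\phi(x)\lesssim1$ and $\nu(Y-Y_0)\lesssim\sigma+o(1)/\lambda$. We also have
\[
\|\Pi^\perp G(y)Y-\Pi_0^\perp G(y)Y_0\|\le(1+2\nu(Y_0))\,\nu(Y-Y_0)\sqrt\theta\,|y|.
\]
Thus, if $\sigma$ is small and $c_0$ is small in terms of $\lambda$,
\begin{equation}\label{nondeg}
\nu(Y)\lesssim1,\qquad\|\Pi^\perp G(y)Y\|\ge\tfrac18\sqrt\theta\,|y|\ \text{ for all }y.
\end{equation}

\medskip\noindent\emph{Step 3: optimality conditions.} Suppose that $x\ne0$. Put $G=\nabla\phi(x)\in\G$ and $Z=Y^*GY$, and let $Z_0$ be the traceless part of $Z$. Then $\langle G,\Pi-P\rangle=\phi(x)>0$ and $1\le\phi_0^*(G)\le2$. Testing $G$ against the traceless part of $\frac\theta2\,\mathrm{sgn}\,G$ bounds its nuclear norm $\|G\|_*$. Since $\tr Z=\phi(x)+\langle G,P\rangle$, we find that
\begin{equation}\label{nuc}
\theta\|G\|_*\le4,\qquad\|Z\|_*\le\|Z_0\|_*+|\tr Z|\lesssim1+\|Z_0\|_*.
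\end{equation}

If $Y^*B=0$, the curve $Y_t=(Y+tB)(I+t^2B^*B)^{-1/2}$ is admissible, and
\begin{align*}
Y_t&=Y+tB-\tfrac12t^2YB^*B+O(t^3),\\
Y_tY_t^*&=\Pi+t(BY^*+YB^*)+t^2(BB^*-YB^*BY^*)+O(t^3).
\end{align*}
The first order condition therefore gives
\begin{equation}\label{o1}
2|\langle GY,B\rangle|\le\lambda\nu(B).
\end{equation}
If $B$ is also orthogonal to $\mathcal V=\{\Pi^\perp G(y)Y:y\text{ real}\}$, then $p(BY^*+YB^*)=0$. In that case the second order condition gives
\begin{equation}\label{o2}
\langle G,BB^*\rangle-\langle Z,B^*B\rangle\ge-\tfrac\lambda2\bigl(\Psi''(Y)[B,B]-\Psi'(Y)[YB^*B]\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: a random direction.} Choose a traceless $H\in\bH_M$ with $\|H\|_\op\le\theta$ and $\langle G,H\rangle\ge1$. The matrix $P'=P-H/2$ has trace $k$, and satisfies $0\le P'\le2\theta I$ and $\langle G,P'-\Pi\rangle\le-1/2$. Let $H'$ be the traceless part of $\frac18\,\mathrm{sgn}\,Z_0$, so that $\|H'\|_\op\le1/4$ and $\langle Z,H'\rangle=\|Z_0\|_*/8$. Define
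\[
D_1=\Pi^\perp P'\Pi^\perp,\qquad D_2=I_k-Y^*P'Y+H',\qquad B_1=\Pi^\perp P'Y.
\]
For $\theta\le1/4$ we have $0\le D_1\le2\theta I$, $0\le D_2\le\frac54I$ and $\nu(B_1)\le1$. The matrices $D_1$ and $D_2$ have the same trace $\tau\ge k/2$. The identity
\[
P'-\Pi=D_1-Y(D_2-H')Y^*+B_1Y^*+YB_1^*
\]
together with \eqref{o1} yields
\begin{equation}\label{upper}
\langle G,D_1\rangle-\langle Z,D_2\rangle\le-\tfrac12+\lambda-\tfrac18\|Z_0\|_*.
\end{equation}

The Gaussian matrix $B_0=\sqrt{M/\tau}\,D_1^{1/2}\Xi D_2^{1/2}$ satisfies
\[
Y^*B_0=0,\qquad\E B_0B_0^*=D_1,\qquad\E B_0^*B_0=D_2,
\]
and the linear map $\Xi\mapsto B_0$ has norm at most $\sqrt5$. Let $R=\Pi^\perp G(\xi)Y$ be the orthogonal projection of $B_0$ onto $\mathcal V$, and put $B=B_0-R$.

By \eqref{nondeg}, the linear map $\Xi\mapsto\xi$ has norm $O(\theta^{-1/2})$, so $\E\xi\xi^T\le O(1/k)I$. Put $\eta=\sqrt{\Delta/k}=o(1)$. From (F5) and $\nu(Y)\lesssim1$ we get $\|\E RR^*\|_\op\lesssim\theta\eta^2$ and $\|\E R^*R\|_\op\lesssim\eta^2$. Applying the Cauchy--Schwarz inequality to the mixed terms, we obtain
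\[
\|\E BB^*-D_1\|_\op\lesssim\theta\eta,\qquad\|\E B^*B-D_2\|_\op\lesssim\eta.
\]
The covariance of $B$ is at most five times that of $\Xi$, and $\Psi''\ge0$. Thus $\E\Psi''(Y)[B,B]\lesssim1/\sigma$ by \eqref{lap}. Also $|\Psi'(Y)[Y\E B^*B]|\le\nu(Y)\|\E B^*B\|_\op\lesssim1$. Taking expectations in \eqref{o2} and using \eqref{nuc}, we conclude that
\[
\langle G,D_1\rangle-\langle Z,D_2\rangle\ge-O(\lambda/\sigma)-O(\eta)(1+\|Z_0\|_*).
\]
If $\lambda/\sigma$ and $c_0$ are small, this contradicts \eqref{upper}. Hence $x=0$.
\end{proof}

\begin{theorem}\label{t2}
For every $0<\delta<1$ there is a $c>0$ with the following property. Suppose that
\begin{equation}\label{hyp}
\Delta(\cL)\log^2N\le cK,\qquad K\le cN.
\end{equation}
Fix singular values with $\alpha_{\lceil\delta N\rceil}\ge\delta\alpha_1>0$, and let $U,V$ be independent Haar unitary matrices. Then \eqref{main} is exact at $A=U\diag(\alpha)V^*$ with probability at least $1-N^{-2}$.
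\end{theorem}
\begin{proof}
Put $\Delta=\Delta(\cL)$ and $L=\Delta\log^2N$. Implicit constants may now depend on $\delta$. Note that $N\ge K\ge L/c$ and $N\ge1/c$, so both $N$ and $K$ are large. The plan is to round $\pi$ outside a set $S$ on which it is almost constant, to correct the resulting error inside $S$, and to apply Proposition \ref{p3} there.

\medskip\noindent\emph{Step 1: rounding.} By \eqref{pi}, $\pi_1\ge K/N$ and $\pi_j\le K/j$. Hence
\[
\delta K/N\le\pi_j\le2K/(\delta N)<1\quad\text{for }\delta N/2\le j\le\lceil\delta N\rceil.
\]
Let $\epsilon=c_0/10$. By the pigeonhole principle there are $\theta_0\asymp K/N$ and a set $S\subset W$, of even size $M$ with $N\lesssim M\le N/2$, such that $\theta_0\le\pi_j\le(1+\epsilon)\theta_0$ on $S$.

Let $s=\sum_{j\notin S}\pi_j$. The polytope $\{e\in[0,1]^{S^c}:\lfloor s\rfloor\le\sum_je_j\le\lceil s\rceil\}$ has integer vertices. So $(\pi_j)_{j\notin S}=\sum_l\lambda_le^l$ is a convex combination, with positive weights, of at most $N+1$ zero-one vectors in it. Each $e^l$ agrees with $\pi$ wherever $\pi_j\in\{0,1\}$. Put
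\[
D_l'=\diag(e^l_j-\pi_j)_{j\notin S},\qquad t_l=-\tr D_l'/M,\qquad D_l=t_lI_S\oplus D_l'.
\]
Then $\sum_l\lambda_lD_l=0$, $\tr D_l=0$, $|t_l|\le1/M$, $\|D_l'\|_\op\le1$ and $\|D_l'\|^2\le2K+1$. None of these objects depends on $U$ or $V$.

\medskip\noindent\emph{Step 2: the constraints remain independent on $S$.} Let $G_i\in\bH_M$ be the traceless part of the Hermitian part of $U_S^*C_iV_S$, and let $\G$ be their span. For traceless $H\in\bH_M$,
\begin{equation}\label{pair}
\langle G_i,H\rangle=\langle C_i,U_SHV_S^*\rangle.
\end{equation}
Since $(X+X^*)^2\le2XX^*+2X^*X$, the squares of the Hermitian parts sum to at most $\Delta I$. Removing the traces gives $\sum_iG_i^2\le4\Delta I$. We claim that, outside an event of probability $O(N^{-4})$,
\begin{equation}\label{indep}
\|G(y)\|\gtrsim|y|\quad\text{for all }y\in\R^d.
\end{equation}

Divide $U_S=[U_1,U_2]$ and $V_S=[V_1,V_2]$ into halves. One off-diagonal block of $2G_i$ is $A_i+B_i$, where $A_i=U_1^*C_iV_2$ and $B_i=V_1^*C_i^*U_2$. Let $\rho=M/(2N)$. Apply \eqref{ga}, the last statement of (F2) and Jensen's inequality, first to the family $U_1^*C_i$ and then to the family $C_i^*$. This shows that
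\[
\sup_{|y|=1}\bigl|\|A(y)\|^2-\rho\|U_1^*C(y)\|^2\bigr|+\sup_{|y|=1}\bigl|\|U_1^*C(y)\|^2-\rho\bigr|\lesssim_q\sqrt{L/N}.
\]
To estimate the cross term, replace $U_1$ by $U_1R$, with $R$ an independent Haar unitary. This preserves the distribution and turns $\langle A_i,B_j\rangle$ into $\langle A_iB_j^*,R\rangle$. Both $\sum_iA_i^*A_i$ and $\sum_jB_j^*B_j$ are at most $\Delta I$. So for fixed $U,V$, the Gaussian matrix $Z=(\langle A_iB_j^*,\Gamma\rangle)_{i,j}$ has $\E ZZ^*\le\Delta I$ and $\E Z^*Z\le\Delta I$. By (F3) and (F1),
\[
\sup_{|y|=1}|\langle A(y),B(y)\rangle|\lesssim_q\sqrt{L/N}.
\]
Thus $\|A(y)+B(y)\|^2\ge(\rho^2-O(\sqrt{L/N}))|y|^2$ with the required probability. This proves \eqref{indep} when $c$ is small.

The event \eqref{indep} depends only on $U_S$ and $V_S$, and we work on it from now on. Let $T_i\in\G$ be the basis dual to the $G_i$. The Gram matrix of the $G_i$ has a bounded inverse. Hence $\|T(y)\|\lesssim|y|$, and (F5) gives $\|\sum_iT_i^2\|_\op\lesssim\Delta$. The latter bound also holds for an orthonormal basis of $\G$, for the same reason.

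\medskip\noindent\emph{Step 3: correcting the rounding error.} Put
\[
H_l=\sum_i\langle C_i,UD_lV^*\rangle T_i.
\]
These matrices are traceless and $\sum_l\lambda_lH_l=0$. By \eqref{pair},
\begin{equation}\label{corr}
\cL(U_SH_lV_S^*)=\cL(UD_lV^*).
\end{equation}
The contribution of $t_lI_S$ to $H_l$ is $t_lT(z)$, where $z_i=\langle C_iV_S,U_S\rangle$. Since $d=\tr\sum_iC_iC_i^*\le N\Delta$, (F3) and (F1) give $|z|\lesssim_q\sqrt L$.

For the contribution of $D_l'$, replace $U_{S^c}$ and $V_{S^c}$ by $U_{S^c}R'$ and $V_{S^c}R$, with $R,R'$ independent Haar unitaries. This preserves the distribution and leaves the $T_i$ unchanged. The contribution becomes
\[
\sum_i\langle U_{S^c}^*C_iV_{S^c}RD_l',R'\rangle T_i.
\]
By (F3), used twice, and \eqref{gc}, its operator norm is $\lesssim_q\sqrt{KL}/N$. We take a union bound over $l$. Outside an event of total probability $O(N^{-3})\le N^{-2}$, and for small $c$, we then have
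\[
\|H_l\|_\op\le O(\sqrt{L/K})\,\theta_0\le\epsilon\theta_0\quad\text{for all }l.
\]

\medskip\noindent\emph{Step 4: splitting.} Put $P_l=\diag(\pi_j)_{j\in S}+t_lI-H_l$. Then
\begin{equation}\label{dec}
\diag(\pi)=\sum_l\lambda_l\bigl(P_l\oplus\diag(e^l)\bigr).
\end{equation}
Each matrix in brackets has trace $K$. By \eqref{corr}, it has the same image as $\diag(\pi)$ under the map $X\mapsto\cL(UXV^*)$.

For small $c$ we have $\|P_l-\theta_0I\|_\op\le3\epsilon\theta_0$. So $k_l=\tr P_l$ is an integer comparable to $K$, and $\theta=k_l/M$ satisfies $\|P_l-\theta I\|_\op\le6\epsilon\theta_0\le c_0\theta$. By \eqref{hyp}, Proposition \ref{p3} applies, and $P_l$ splits over $\G$. Insert these splittings in \eqref{dec} and restrict to the indices in $W$. In view of \eqref{pair}, the result is a splitting of $P_A$ over $\G_A$. Proposition \ref{p1} completes the proof.
\end{proof}

\begin{corollary}\label{cor}
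There is an absolute $c>0$ such that, under \eqref{hyp}, the formula \eqref{main} is exact at all $A$ outside a set of standard Gaussian measure at most $2N^{-2}$.

In particular, let $K\le cN$ and $2\le2s\le cK/\log^2N$. Let $w_{ij}\ge1$ be weights, of which at most $s$ in each row and column differ from $1$. Outside such a set, and for every $F$, the convex envelope of $\mathcal R_K(A)+\sum_{i,j}w_{ij}|A_{ij}-F_{ij}|^2$ equals
\[
\Q(A)+\sum_{i,j}w_{ij}|A_{ij}-F_{ij}|^2.
\]
\end{corollary}
\begin{proof}
A standard Gaussian matrix is distributed as $U\diag(\alpha)V^*$, with $U,V$ Haar unitary and $U,V,\alpha$ independent. Apply (F2) to $A$ and to its first $\lceil\delta N\rceil$ columns. For a small absolute $\delta$, this gives $\alpha_{\lceil\delta N\rceil}\ge\delta\alpha_1$ except with probability exponentially small in $N$. Theorem \ref{t2} now gives the first statement. For the second, take $h(\cL A)=\sum_{i,j}(w_{ij}-1)|A_{ij}-F_{ij}|^2$.
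\end{proof}

The first condition in \eqref{hyp} is optimal apart from the constant and the logarithms. Indeed, let $\cL$ read off $2K$ entries in each row and column, so that $\Delta(\cL)=4K$ and $d=4KN$. The matrices of rank at most $K$ form a set of real dimension $2K(2N-K)<d$. For almost every $A$, none of them has the image $\cL A$. If $h$ is the indicator function of that point, then $\J\equiv\infty$ and \eqref{main} fails.

\section{Global minimizers}\label{secglobal}
Let $\J_c$ denote the right hand side of \eqref{main}. Without constraints, its minimum equals that of $\J$ \cite[Theorem 2]{ACO}. With constraints there may be a gap. The rank bounds of \cite{LX2} then apply to suitably chosen minimizers, while the following alternative applies to all of them.

\begin{theorem}\label{t3}
Let $A$ be any global minimizer of $\J_c$ with finite value. At least one of the following holds.
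\begin{itemize}
\item[(i)] $\min\J=\min\J_c$, and $A$ is a convex combination of global minimizers of $\J$.
\item[(ii)] $\Rank A>K$ and $\sum_{j>K}\alpha_j\le\omega\mu(A)<(d/2+1)\,\omega$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $\J\ge\J_c\ge\J_c(A)$ everywhere, so (i) holds if $\Rank A\le K$. Suppose that $\Rank A>K$. If $d<2\lfloor\mu(A)\rfloor$, then $P_A$ splits, by the proof of Theorem \ref{t1}. By \eqref{mean}, the values $\J(X(\Pi_l))$ have mean $\J_c(A)$. Each of them must then equal $\J_c(A)$, which gives (i).

Otherwise $\mu(A)<d/2+1$. By \eqref{pi},
\[
\sum_{j>K}\alpha_j/\omega=\sum_{j>K}\pi_j=\sum_{j\le K}(1-\pi_j).
\]
The middle sum is at most $\mu(A)$ if $\pi_{K+1}\le1/2$, and the last sum is at most $\mu(A)$ if $\pi_{K+1}>1/2$. This gives (ii).
\end{proof}

\section{Conclusions}
The singular value formula of \cite{ACO} gives the convex envelope of the full constrained or weighted functional on a large part of matrix space. It tolerates $2\lfloor\mu(A)\rfloor-1$ arbitrary constraints at $A$, and on the order of $KN/\log^2N$ spread constraints at most square matrices.

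Both statements are pointwise in $A$, as the example in Theorem \ref{t1} shows they must be. They do not exclude a gap between the two minima for a given $F$. Theorem \ref{t2} makes no claim about a prescribed null set such as $\ker\cL$, and Hankel structure imposes too many constraints for it to apply. We leave open the factor two in Theorem \ref{t1} and the logarithms in Theorem \ref{t2}.

\end{document}
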